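# Optimal Variance Reduction in Burg and Power Geometries, with or without Bregman Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing variance-reduction guarantees for relatively smooth convex sums rely on a gain function, and they exclude the Burg entropy used in Poisson inverse problems. We determine the dimension-free complexity of such sums for the Burg entropy and for every power kernel with $\varphi''(t)=t^{-q}$, $q>1$. Let $n$ be the number of components and $\Lambda=LD/\varepsilon$, where $L$ is the relative smoothness constant, $D$ the initial Bregman distance and $\varepsilon$ the accuracy. For the Burg entropy, $O(n\log\Lambda+n^{1/3}\Lambda^{2/3})$ component gradients suffice under relative smoothness alone. The second term is optimal among all randomized methods, even those that take exact proximal steps with arbitrary kernels and stepsizes. For the Poisson likelihood in dimension $d$, a second instance of the same scheme needs only $\widetilde O(n+\sqrt{nd/\varepsilon})$ steps, each of nearly linear cost in $d$. Boundary solutions are allowed.

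## 1. Introduction

We study the problem

$$\operatorname*{minimize}_{x\in\mathbb R^d_+}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and $L$-smooth relative to a kernel $h$. The leading application is the Poisson inverse problem, with the Burg entropy $h(x)=-\sum_j\log x_j$. Full-batch Bregman gradient descent solves (1) with $O(n\Lambda)$ component gradients [4].

**Bregman variance reduction.** Dragomir, Even and Hendrikx [8] analyzed Bregman versions of SAGA and SVRG. Traoré and Ochs [15] introduced their proximal counterparts and obtained the same bounds for both families. These bounds are at best linear in $\Lambda$. They require a gain function, an interior minimizer, and a conjugate $h^*$ with full domain. The linear rates of [15] also need a positive symmetry coefficient. The Burg entropy violates the last two conditions, although both papers use it in their experiments. The results of [12, 18] concern stationarity, or impose local conditioning on the kernel.

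**Acceleration and lower bounds.** For the Euclidean kernel the optimal complexity is $n+\sqrt{n\Lambda}$ up to a logarithm, with or without proximal steps [17]. Gradient methods cannot be accelerated for general kernels [9], nor for the Shannon entropy [1]. For the Burg entropy, triangle scaling [11] gives no global acceleration, and the accelerated bound of [13] depends on the endpoint ratio of a box containing the iterates. Boundary solutions are treated without acceleration in [7].

This leaves two questions about the methods of [15]. How much can variance reduction gain in the geometry where it is used? Can a proximal step gain more than a gradient step?

**Contributions.** We answer both for all power kernels with $q>1$. Put $\sigma=q/(2q-1)$, so that $\sigma=2/3$ for the Burg entropy.

1. Problem (1) can be solved with $O(n\log\Lambda+n^{1-\sigma}\Lambda^\sigma)$ component gradients (Theorem 5.3). Under relative strong convexity, each constant-factor reduction costs $O(n+n^{1-\sigma}(L/\mu)^\sigma)$ (Theorem 5.4).
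2. For every $n\ge2$, the term $n^{1-\sigma}\Lambda^\sigma$ is necessary, even with arbitrary proximal steps (Theorem 6.1).
3. The Poisson problem can be solved in $\widetilde O(nd+d\sqrt{nd/\varepsilon})$ arithmetic operations (Theorem 5.7).

The main algorithmic idea is to split each coordinate into dyadic layers and to clip the component gradients separately on each layer. We show that Bregman cocoercivity pays for both the bias and the variance of the clipped estimator.

Several ingredients are borrowed. The coupling with a snapshot comes from Katyusha [2] and MiG [20], and the second-order correction from online learning [6, 14]. Iterate-dependent sampling is familiar from matrix games [5]. The lower bound builds on shifted maxima [10], alternating chains [3], and the independent pairs and truncated answers of [17].

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal C=\mathbb R^d_{++}$ and $t_+=\max\{t,0\}$. Inequalities, products and scalar functions act coordinatewise on vectors. The constants $c$, $C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $q$. The notation $\widetilde O$ also hides logarithms.

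### 2.2. Bregman distance

Write $D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. For $q>1$, the power kernel is

$$h(x)=\sum_j\varphi(x_j),\qquad \varphi'=-\gamma,\qquad \gamma(t)=\frac{t^{1-q}}{q-1}.$$

It gives the Tsallis entropies for $q<2$, the Burg entropy for $q=2$, and inverse barriers for $q>2$. All have symmetry coefficient zero, since $D_\varphi(1,t)/D_\varphi(t,1)\to0$ as $t\to\infty$.

We use two standard facts. First, if $f$ and $\Psi$ are convex and differentiable, and $v^+$ minimizes $f+D_\Psi(\cdot,v)$ over a convex set containing $U$, then

$$\langle\nabla f(v^+),v^+-U\rangle+D_\Psi(v^+,v)\le D_\Psi(U,v)-D_\Psi(U,v^+).\tag{2}$$

Second, if $x=w+(z-w)/K$, expanding the distances gives

$$\langle\nabla f(x),z-u\rangle=Kf(x)-(K-1)f(w)-f(u)+D_f(u,x)+(K-1)D_f(w,x).\tag{3}$$

Define

$$\Gamma(t,\tau)=\sup_{s>0}\{\tau(t-s)-D_\varphi(s,t)\}.$$

Inequality (4) below is the cocoercivity lemma of [8].

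**Lemma 2.1.** *Let $f$ be differentiable on $\mathcal C$, with $f$ and $h-f$ convex. For all $u,x\in\mathcal C$,*

$$D_f(u,x)\ge\sum_j\Gamma\big(u_j,\partial_jf(u)-\partial_jf(x)\big),\tag{4}$$

$$\nabla f(x)\le\nabla f(u)+\gamma(u).\tag{5}$$

By (5), one gradient evaluation gives a global upper bound on all gradients of $f$. Our clipping is measured from that bound.

## 3. Problem setting

Fix a starting point $x^\circ\in\mathcal C$ and put $F_*=\inf_{\mathcal C}F$.

**Assumptions 3.1.**

- **(A.i)** Each $f_i$ is convex and differentiable on $\mathcal C$, and $Lh-f_i$ is convex.
- **(A.ii)** $F_*>-\infty$.
- **(A.iii)** Each $f_i-\mu h$ is convex, where $\mu>0$, and $F$ has a minimizer $x_*\in\mathcal C$.

Among the upper bounds, only the linear rate uses (A.iii). Functions are extended to $\mathbb R^d_+$ by lower semicontinuity.

A *gradient call* returns $\nabla f_i(x)$. In a *proximal call*, the method chooses $i$ and any proper lower semicontinuous convex function $\omega$. It receives a minimizer of $f_i+\omega$ over $\mathbb R^d_+$, or learns that none exists. It also receives the value of $f_i$ there and, at an interior point, its gradient.

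Taking $\omega$ to be the indicator of a point gives a gradient call. Taking $\omega=-\langle e,\cdot\rangle+D_h(\cdot,x)/\alpha$ gives the proximal steps of [15]. Our algorithms use only gradient information, whereas our lower bound allows all proximal calls.

## 4. A generic accelerated variance-reduction scheme

For $\mu>0$, put $G=F+\mu D_h(\cdot,x^\circ)$. The following scheme leaves the proposals $z_k$ unspecified.

**Algorithm 4.1 (one phase).** Let $y\in\mathcal C$, let $K\ge2$ be an integer, and set $w_0=y$. For $e=1,\dots,4K$:

1. Set the snapshot $w=w_{e-1}$.
2. For $k=(e-1)n,\dots,en-1$, compute a proposal $z_k\ge0$, set $x_k=w+(z_k-w)/K$, and then sample an index $i_k$.
3. Choose $w_e$ uniformly among these $n$ points $x_k$.

Return $y^+$, chosen uniformly among $w_1,\dots,w_{4K}$.

Since $(1-1/K)^K\ge1/4$, all snapshots and iterates satisfy

$$w,\ x_k\ge\nu y,\qquad \nu=2^{-8}.\tag{6}$$

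Let $\mathsf E_k$ denote expectation given everything that precedes the sampling of $i_k$.

**Assumptions 4.2.** For a fixed $u\in\mathcal C$, there are a function $S\ge0$ on $\mathcal C$ and random variables $\Phi_k\ge0$ such that:

- **(B.i)** $KG(x_k)-(K-1)G(w)-G(u)+\mu D_h(u,x_k)+2S(x_k)-S(w)\le\Phi_k-\mathsf E_k[\Phi_{k+1}]$ for every $k$.
- **(B.ii)** $\Phi_0\le nK\mu D_h(u,y)$.

Section 5 proves these conditions for each choice of proposals.

### 4.1. Convergence analysis

**Theorem 4.3.** *Suppose that Assumptions 4.2 hold and that $\underline G\le\inf G$. Put*

$$V(x)=G(x)-\underline G+\mu D_h(u,x)+S(x).$$

*Then $\mathsf E[V(y^+)]\le\frac14V(y)+G(u)-\underline G$.*

The point $u$ need not be a minimizer. This is what allows boundary solutions.

## 5. Instantiation of specific algorithms

### 5.1. Layered SVRG for relatively smooth sums

Scale the objective so that $L=1$, and set

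$$c_0=\frac{2^{-q-1}}q,\quad c_1=\min\Big\{c_0,\int_0^1\big(1-\tfrac12t^{1-q}\big)_+dt\Big\},\quad c_2=\frac{c_0(q-1)\nu^q}4,\quad\lambda=\frac{c_1}8.$$

Given $\bar x\in\mathcal C$, compute $\bar g^i=\nabla f_i(\bar x)+\gamma(\bar x)$ once for every $i$.

At the start of a phase, let $r_j$ be the least integer with $2^{r_j}\ge K^{1/q}y_j$. Coordinate $j$ has the following layers $I_{jr}$ and thresholds $\beta_{jr}$:

- the bottom layer $r=r_j$, with $I_{jr}=(0,2^r]$ and $\beta_{jr}=\infty$;
- the upper layers $r_j<r\le\lceil\log_2\bar x_j\rceil$, with $I_{jr}=(2^{r-1},2^r]$ and $\beta_{jr}=4\gamma(2^{r-1})$.

For a vector $\zeta$ indexed by layers, write $[\zeta]_j=\sum_r\zeta_{jr}$. Define the clipped gradients

$$g^i_{jr}(x)=\max\{\partial_jf_i(x),\ \bar g^i_j-\beta_{jr}\},\qquad g=\frac1n\sum_ig^i,$$

and the kernel $\Psi(\zeta)=\sum_{j,r}\psi_{jr}(\zeta_{jr})$, where

$$\psi_{jr}''(t)=\frac1{\alpha_{jr}+\lambda t/\beta_{jr}},\qquad\alpha_{jr}=c_2Ky_j^q\,2^{r_j-r}.$$

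**Algorithm 5.1 (Layered SVRG).** Let $v_0$ equal $y$ on the bottom layers and zero elsewhere. Run Algorithm 4.1 with $i_k$ uniform, $z_k=[\zeta_k]$, and

$$\begin{aligned}
\zeta_k&=\operatorname*{argmin}_{\zeta\ge0}\Big\{\langle g(w),\zeta\rangle+\mu K D_h\big(w+([\zeta]-w)/K,\ x^\circ\big)+D_\Psi(\zeta,v_k)\Big\},\\
\delta_k&=g^{i_k}(x_k)-g^{i_k}(w),\\
v_{k+1}&=\operatorname*{argmin}_{v\ge0}\big\{\langle\delta_k+\lambda\delta_k^2/\beta,\ v\rangle+D_\Psi(v,\zeta_k)\big\}.
\end{aligned}$$

The first subproblem reduces to one monotone scalar equation per coordinate, and the second has a closed form. A phase uses at most $12nK$ gradients.

**Lemma 5.2.** *Assume (A.i) with $L=1$, let $u\le\bar x$, and let $K\ge(C/(n\mu))^\sigma$ for a sufficiently large $C$. Then Algorithm 5.1 satisfies Assumptions 4.2, with a function $S\le D_h(u,\cdot)$ that does not depend on $y$, $K$ or $\mu$.*

**Theorem 5.3 ($F$ is only convex).** *Assume (A.i) and (A.ii). Let $D,\varepsilon>0$ with $\Lambda=LD/\varepsilon\ge2$. One full Bregman gradient step, followed by phases of Algorithm 5.1, uses*

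$$O\big(n\log\Lambda+n^{1-\sigma}\Lambda^\sigma\big)$$

*gradient calls and returns $\hat x$ such that*

$$\mathsf E[F(\hat x)]-F_*\le\varepsilon+2\,(F(u)-F_*)$$

*for every $u\in\mathcal C$ with $D_h(u,x^\circ)\le D$.*

For an interior minimizer, take $u=x_*$. Otherwise, take any interior $\varepsilon$-minimizer.

**Theorem 5.4 (relatively strongly convex components).** *Assume (A.i) and (A.iii), and let any $\bar x\ge x_*$ be given. With $O(n+n^{1-\sigma}(L/\mu)^\sigma)$ gradient calls per phase, the output $y_p$ of the $p$-th phase satisfies*

$$\mathsf E\big[F(y_p)-F_*+\mu D_h(x_*,y_p)\big]\le4^{-p}\big(F(x^\circ)-F_*+2LD_h(x_*,x^\circ)\big).$$

The bound $\bar x$ affects the number of layers logarithmically. It does not affect the number of calls.

### 5.2. Poisson inverse problems

Consider the problem $\min_{x\ge0}\frac1nD_{\rm KL}(b,Ax)$ from the experiments of [15]. Here $b>0$, and $A\ge0$ has no zero row or column. Dividing by the mean count and rescaling the variables gives, up to a constant,

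$$F(x)=\sum_jx_j-\sum_{i=1}^n\pi_i\log\langle a_i,x\rangle,\qquad \pi_i=\frac{b_i}{\sum_lb_l}.\tag{7}$$

Let $h$ be the Burg entropy. For $0<\varepsilon\le1/2$, set

$$x^\circ=\mathbf 1/d,\qquad \ell=\log(2d/\varepsilon),\qquad\mu=\varepsilon/(d\ell).$$

Append the $d$ coordinate vectors as extra rows, each of weight $\mu$. Then, up to a constant,

$$G(x)=W\sum_jx_j-\sum_{i=1}^{n+d}\pi_i\log\langle a_i,x\rangle,\qquad W=\sum_{i=1}^{n+d}\pi_i\le2.$$

Write $m_i(x)=a_i/\langle a_i,x\rangle$ and $M(x)=\sum_i\pi_im_i(x)$.

**Algorithm 5.5 (Poisson SVRG).** Before the phase, repeatedly double all coordinates $y_j$ with $M_j(y)>3$, until none remains. Set $v_0=y$ and $\alpha=\nu^2Ky/64$. Run Algorithm 4.1 with these steps:

1. Set $z_k=v_k\exp(-\alpha(\nabla G(w)+t\mathbf 1))$. Use $t=0$ if this gives $\|z_k\|_1\le2$. Otherwise choose $t>0$ such that $\|z_k\|_1\in[1,2]$.
2. Put $\rho_i=\langle m_i(w),z_k\rangle$ and $Z=W+\langle M(w),z_k\rangle$. Sample $i_k=i$ with probability $\pi_i(1+\rho_i)/Z$.
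3. For that index, set $\delta_k=\frac{Z}{1+\rho_i}(m_i(w)-m_i(x_k))$ and $v_{k+1}=z_k\exp(-\alpha\delta_k)$.

Step 2 does not require all the $\rho_i$. With probability $W/Z$, sample $i$ proportionally to $\pi_i$. With probability $z_{k,j}M_j(w)/Z$, sample it proportionally to $\pi_im_{ij}(w)$. The cumulative tables for these laws are built once per snapshot.

**Lemma 5.6.** *Let $u\in\mathcal C$ with $\|u\|_1=1$, and let $K^2\ge C\ell/(n\mu)$ for a sufficiently large $C$. After the doubling procedure, Algorithm 5.5 satisfies Assumptions 4.2 with $S=0$.*

**Theorem 5.7.** *After $O(\ell)$ phases of Algorithm 5.5, the output satisfies $\mathsf E[F(\hat x)]-F_*\le5\varepsilon$. The method uses*

$$O\Big(\big(n+\sqrt{nd/\varepsilon}\,\big)\log^2(2d/\varepsilon)\Big)$$

*evaluations of data rows and $\widetilde O(nd+d\sqrt{nd/\varepsilon})$ arithmetic operations, counting exponentials at unit cost. These bounds do not depend on $A$ or $b$.*

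**Remark 5.8.** The EM algorithm costs $O(nd\log d/\varepsilon)$ [19], and stochastic dual averaging costs $\widetilde O(d^2/\varepsilon^2)$ [16]. Up to logarithms, Theorem 5.7 improves on both when $d\le n\ll d/\varepsilon^2$.

## 6. Proximal steps cannot improve the rate

**Theorem 6.1.** *Let $q>1$, $L>0$ and $T\ge n\ge2$. There are $d$, $D$, and $\mu\asymp Ln^{1-1/q}T^{-(2-1/q)}$ with the following property. For every randomized method making at most $T$ proximal calls, some instance satisfies (A.i)–(A.iii), $D_h(x_*,\mathbf 1)\le D$, and*

$$\mathsf E[F(\hat x)]-F_*\ge\frac{\mu D}{500}\ge c\,\frac{LD\,n^{1-1/q}}{T^{2-1/q}}.$$

Solving for $T$ gives $T\ge c\,n^{1-\sigma}\Lambda^\sigma$. Thus Theorem 5.3 is optimal up to a constant, among bounds in $n$ and $\Lambda$, once $\Lambda\ge Cn\log^2\Lambda$. The dependence on $n$ and $L/\mu$ in Theorem 5.4 is optimal up to a logarithm when $L/\mu\ge Cn$. The faster rate of Theorem 5.7 uses the special form of (7).

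**Remark 6.2.** The proof also applies to the Shannon entropy, $q=1$. The only change is the estimate $D_\varphi(s,1)\le s\log s$, which gives the lower bound $cLD/(T\log(2T/n))$. So proximal steps cannot accelerate entropy-smooth sums either.

## 7. Conclusion

For the Burg entropy and the power kernels with $q>1$, relative smoothness alone permits variance reduction together with acceleration. The resulting complexity is optimal, and proximal steps do not lower it. For Poisson likelihoods, the same scheme reaches the square-root dependence known from the Euclidean case.

The constants have not been optimized, and we report no experiments. The lower bound needs large $d$ and $D$, and it does not account for the logarithm in $n\log\Lambda$. Matrix kernels and inexact updates are not treated.

## Appendix A. Proofs

Auxiliary notation is local to each proof.

### A.1. Fundamental results

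**Proof of Lemma 2.1.** For every $s\in\mathcal C$,

$$f(x)+\langle\nabla f(x),s-x\rangle\le f(s)\le f(u)+\langle\nabla f(u),s-u\rangle+D_h(s,u).$$

Rearranging and maximizing over $s$ gives (4). Each term in (4) is nonnegative, hence finite. For scalars, $D_\varphi(s,t)/s\to\gamma(t)$ as $s\to\infty$. Finiteness of $\Gamma(t,\tau)$ therefore forces $\tau\ge-\gamma(t)$, which is (5). ∎

**Proof of Theorem 4.3.** Let $G_e$, $R_e$ and $S_e$ be the expectations of $G-\underline G$, $\mu D_h(u,\cdot)$ and $S$ at $w_e$. All are nonnegative. Put $\Delta=G(u)-\underline G$. Averaging (B.i) over epoch $e$ gives

$$G_e+(K-1)(G_e-G_{e-1})+R_e+2S_e-S_{e-1}\le\Delta+\tfrac1n\mathsf E[\Phi_{(e-1)n}-\Phi_{en}].$$

Summing and using (B.ii),

$$\sum_{e=1}^{4K}(G_e+R_e+S_e)\le4K\Delta+(K-1)G_0+S_0+KR_0\le4K\Delta+KV(y).$$

Divide by $4K$. ∎

### A.2. Technical lemmas

**Lemma A.1.** *If $t\ge s>0$, then $\Gamma(t,\tau)\ge c_0s\min\{\tau^2/\gamma(s),|\tau|\}$.*

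**Proof.** Test the supremum at $t-e\operatorname{sign}\tau$, where $e=2c_0s\min\{|\tau|/\gamma(s),1\}\le s/2$. On the intervening segment, $\varphi''\le(s/2)^{-q}$. The Bregman distance is thus at most $2^{q-1}(q-1)\gamma(s)e^2/s\le|\tau|e/2$. Hence $\Gamma(t,\tau)\ge|\tau|e/2$. ∎

The next lemma is the central estimate. Its first term pays for the clipping bias, and its second for the variance.

**Lemma A.2.** *Let $\beta(t)=4\gamma(2^{r-1})$ for $t\in(2^{r-1},2^r]$, $r\in\mathbb Z$. If $u>0$, $m\ge0$ and $0\le m_*\le2\gamma(u)$, then*

$$\Gamma(u,m-m_*)\ge\int_0^u\Big[(m-\beta(t))_++c_1\frac{(\min\{m,\beta(t)\}-m_*)^2}{\beta(t)}\Big]dt.$$

**Proof.** Put $\tau=m-m_*$ and note that $\beta\ge4\gamma$.

Suppose first that $m\le4\gamma(u)$. Then no clipping occurs and $|\tau|\le4\gamma(u)$. The integral is at most $c_1u\tau^2/(4\gamma(u))$, so Lemma A.1 with $s=t=u$ gives the claim.

Now suppose that $m>4\gamma(u)$, and define $t_0<u$ by $4\gamma(t_0)=m$. For $s\le u$,

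$$\tau(u-s)-D_\varphi(s,u)=\int_s^u(\tau+\gamma(u)-\gamma(t))\,dt\ge\int_s^u(m-2\gamma(t))\,dt.$$

Thus $\Gamma(u,\tau)\ge\int_0^u(m-2\gamma)_+$. We compare the two integrals on two intervals.

On $[t_0,u]$, put $\hat m=\min\{m,\beta(t)\}$, so that $\hat m\ge4\gamma(t)\ge m_*$. The integrand in the statement is at most $m-\hat m+c_1\hat m\le m-2\gamma(t)$.

On $(0,t_0)$ that integrand is at most $c_1m$, whereas

$$\int_0^{t_0}(m-2\gamma)_+=mt_0\int_0^1\big(1-\tfrac12t^{1-q}\big)_+dt\ge c_1mt_0.\qquad∎$$

**Lemma A.3.** *Let $\alpha>0$, $0<\beta\le\infty$, $\psi''(t)=1/(\alpha+\lambda t/\beta)$ and $|\delta|\le\beta$. For $\zeta,v\ge0$,*

$$\delta(\zeta-v)\le D_\psi(v,\zeta)+(\alpha+\lambda v/\beta)\delta^2.$$

**Proof.** For $\beta=\infty$ this follows from Young's inequality. Otherwise put $X=\zeta+\alpha\beta/\lambda$, $Y=v+\alpha\beta/\lambda$ and $t=\lambda\delta/\beta$, so that $|t|\le1/2$. The claim becomes

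$$tX\le Y(t+t^2)+Y\log(Y/X)-Y+X.$$

The minimum of the right side over $Y>0$ is $X(1-e^{-t-t^2})$. This is at least $tX$, because $\log(1-t)\ge-t-t^2$. ∎

### A.3. Proofs of Section 5.1

**Proof of Lemma 5.2.** Let $U_{jr}$ be the length of $I_{jr}\cap(0,u_j]$. Then $[U]=u$. Put $\Phi_k=D_\Psi(U,v_k)$ and $m^i(x)=\bar g^i-\nabla f_i(x)$. By (5),

$$m^i(x)\ge0,\qquad m^i(u)\le\gamma(u)+\gamma(\bar x)\le2\gamma(u).$$

Moreover $g^i_{jr}(x)=\bar g^i_j-\min\{m^i_j(x),\beta_{jr}\}$, so $|\delta_k|\le\beta$. Define

$$S(x)=\frac{c_1}{4n}\sum_{i,j}\int_0^{u_j}\frac{\big(\min\{m^i_j(x),\beta(t)\}-m^i_j(u)\big)^2}{\beta(t)}\,dt.$$

Inequality (4) and Lemma A.2 give

$$D_F(u,x)\ge\sum_{j,r}U_{jr}\big(g_{jr}(x)-\partial_jF(x)\big)+4S(x).\tag{8}$$

The differences in the sum are nonnegative. In particular $S\le D_F(u,\cdot)\le D_h(u,\cdot)$. We now drop the index $k$ from $x$, $z$, $\zeta$ and $\delta$.

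*One step.* Applying (2) to the first subproblem gives

$$\langle g(w),\zeta-U\rangle+\mu\langle\nabla h(x)-\nabla h(x^\circ),z-u\rangle\le\Phi_k-D_\Psi(U,\zeta).\tag{9}$$

Applying (2) to the second, together with Lemma A.3 at $v=v_{k+1}$, gives

$$\langle\delta,\zeta-U\rangle\le D_\Psi(U,\zeta)-\Phi_{k+1}+\sum_{j,r}\Big(\alpha_{jr}+\frac{\lambda U_{jr}}{\beta_{jr}}\Big)\delta_{jr}^2.\tag{10}$$

*Bias.* We have $g(w)+\mathsf E_k[\delta]=g(x)$. Since $\zeta\ge0$, (8) implies

$$\langle g(x),\zeta-U\rangle\ge\langle\nabla F(x),z-u\rangle-D_F(u,x)+4S(x).$$

*Variance.* Put $\tau=\nabla f_{i_k}(w)-\nabla f_{i_k}(x)$. By (5) and (6), $|\tau|\le\gamma(\nu y)$. Inequality (4) and Lemma A.1 with $s=\nu y_j$ yield

$$D_{f_{i_k}}(w,x)\ge4c_2\sum_jy_j^q\tau_j^2.$$

Also $|\delta_{jr}|\le|\tau_j|$ and $\sum_r\alpha_{jr}\le2c_2Ky_j^q$. Therefore

$$\mathsf E_k\sum_{j,r}\alpha_{jr}\delta_{jr}^2\le\tfrac K2D_F(w,x)\le(K-1)D_F(w,x).$$

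For the remaining term, add and subtract $m^i_j(u)$ inside $\delta_{jr}$ and use $(a-b)^2\le2a^2+2b^2$. Since $\lambda=c_1/8$,

$$\mathsf E_k\sum_{j,r}\lambda U_{jr}\delta_{jr}^2/\beta_{jr}\le S(x)+S(w).$$

Adding (9) and the expectation of (10) now gives

$$\langle\nabla G(x),z-u\rangle-D_F(u,x)-(K-1)D_F(w,x)+3S(x)-S(w)\le\Phi_k-\mathsf E_k[\Phi_{k+1}].$$

Condition (B.i) follows from (3) for $G$, since $D_G=D_F+\mu D_h$.

*Initial potential.* Fix $j$ and write $u,y$ for its coordinates. We have $\varphi''\ge(2y)^{-q}$ on $(0,2y]$. Together with the convexity of $D_\varphi(\cdot,y)$, this gives

$$D_\varphi(u,y)\ge c\,y^{-q}\min\{(u-y)^2,\ y|u-y|\}.\tag{11}$$

Since $y\le2^{r_j}<2K^{1/q}y$, the bottom layer contributes

$$\frac{(\min\{u,2^{r_j}\}-y)^2}{2c_2Ky^q}\le\frac{\min\{(u-y)^2,\ 2^{r_j}|u-y|\}}{2c_2Ky^q}\le CK^{1/q-1}D_\varphi(u,y).$$

On an upper layer, $U_{jr}\le2^r$, $\beta_{jr}\asymp2^{r(1-q)}$ and $\alpha_{jr}\asymp2^{qr_j}2^{r_j-r}$. Its contribution is at most

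$$U_{jr}\frac{\beta_{jr}}\lambda\log\Big(1+\frac{\lambda U_{jr}}{\alpha_{jr}\beta_{jr}}\Big)\le CU_{jr}2^{r(1-q)}(r-r_j)\le CU_{jr}2^{r_j(1-q)}.$$

The upper layers thus contribute at most $CK^{1/q-1}y^{1-q}(u-2^{r_j})_+$. This vanishes unless $u>2^{1/q}y$, and then (11) bounds it by $CK^{1/q-1}D_\varphi(u,y)$.

Summing over $j$ gives $\Phi_0\le CK^{1/q-1}D_h(u,y)$. Hence (B.ii) holds when $K^{2-1/q}\ge C/(n\mu)$. ∎

**Proof of Theorem 5.3.** Take $L=1$. Let $\bar x_j$ be the largest $t$ with $D_\varphi(t,x^\circ_j)\le D$, so that $u\le\bar x$. Put $\Delta=F(u)-F_*$ and

$$y_0=\operatorname*{argmin}_x\{\langle\nabla F(x^\circ),x\rangle+2D_h(x,x^\circ)\}.$$

Since $F$ is bounded below, (5) forces $\nabla F(x^\circ)\ge-\gamma(x^\circ)$. The optimality equation $\gamma(y_0)=\gamma(x^\circ)+\nabla F(x^\circ)/2$ therefore has a solution in $\mathcal C$. By (2) and (A.i),

$$F(y_0)+D_h(y_0,x^\circ)+2D_h(u,y_0)\le F(u)+2D.$$

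Let $V_p$ be the function $V$ for $\mu=2^{-p}$ and $\underline G=F_*$. Then $V_0(y_0)\le\Delta+2D$ and $V_p\le V_{p-1}$.

Obtain $y_p$ from $y_{p-1}$ by one phase with $\mu=2^{-p}$ and the least $K\ge2$ allowed by Lemma 5.2. Theorem 4.3 gives

$$\mathsf E[V_p(y_p)]\le\tfrac14\mathsf E[V_{p-1}(y_{p-1})]+\Delta+2^{-p}D.$$

By induction, $\mathsf E[F(y_p)]-F_*\le\mathsf E[V_p(y_p)]\le2\Delta+2^{1-p}D$. Stop at $p=\lceil\log_2(2\Lambda)\rceil$. Phase $p$ costs $O(n+n^{1-\sigma}2^{p\sigma})$ calls, and these costs sum to the stated bound. ∎

**Proof of Theorem 5.4.** Take $L=1$ and apply Algorithm 5.1 to the components $f_i-\mu D_h(\cdot,x^\circ)$, starting from $x^\circ$. They satisfy (A.i), and their regularized objective $G$ is the original $F$. Iterate Theorem 4.3 with $u=x_*$, $\underline G=F_*$ and the least admissible $K$. Finally, $V(x^\circ)\le F(x^\circ)-F_*+2D_h(x_*,x^\circ)$. ∎

### A.4. Proofs of Section 5.2

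**Proof of Lemma 5.6.** Let $\Psi(z)=\sum_jz_j\log z_j/\alpha_j$ and $\Phi_k=D_\Psi(u,v_k)$. Drop the index $k$ from $x$, $z$ and $\delta$. From $M(y)\le3$ and (6),

$$y\ge\mu/3,\qquad M(w)\le3/\nu,\qquad Z\le8/\nu,\qquad y_jm_{ij}(w)\le1/\nu.$$

Put

$$\tau_i=1-\frac{\langle a_i,w\rangle}{\langle a_i,x\rangle}=\frac{\rho_i-1}{K-1+\rho_i}\in[-1,1).$$

Then $m_i(w)-m_i(x)=\tau_im_i(w)$ and $|\tau_i|\le2(1+\rho_i)/K$. It follows that $|\alpha\delta|\le1/4$. Moreover $\mathsf E_k[\delta]=\nabla G(x)-\nabla G(w)$, and

$$D_G(w,x)=\sum_i\pi_i\big(-\log(1-\tau_i)-\tau_i\big)\ge\tfrac14\sum_i\pi_i\tau_i^2.$$

The choice of $t$ ensures $t\langle\mathbf 1,z-u\rangle\ge0$, so (2) gives

$$\langle\nabla G(w),z-u\rangle\le\Phi_k-D_\Psi(u,z).$$

The update of $v$ satisfies the identity

$$\langle\delta,z-u\rangle=D_\Psi(u,z)-\Phi_{k+1}+\sum_j\frac{z_j}{\alpha_j}\big(e^{-\alpha_j\delta_j}-1+\alpha_j\delta_j\big).$$

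The last sum is at most $\sum_j\alpha_jz_j\delta_j^2$. Since $\sum_j\alpha_jz_jm_{ij}(w)^2\le\nu K\rho_i/64$,

$$\mathsf E_k\sum_j\alpha_jz_j\delta_j^2\le\frac{\nu KZ}{64}\sum_i\pi_i\tau_i^2\frac{\rho_i}{1+\rho_i}\le\frac K2D_G(w,x).$$

Combining these relations with (3) and $D_G(u,x)\ge\mu D_h(u,x)$ proves (B.i).

For (B.ii) we use

$$s\log s-s+1\le\big(1+(\log s)_+\big)(s-1-\log s).$$

For $s\le1$, this follows by comparing second derivatives. For $s=e^l\ge1$, the difference of the two sides is $2(e^l-1-l-l^2/2)\ge0$. Taking $s=u_j/y_j\le3/\mu$ gives $\Phi_0\le C\ell\,D_h(u,y)/K$, which implies (B.ii). ∎

**Proof of Theorem 5.7.** Optimality along rays shows that a minimizer $x_*\ge0$ of (7) has $\|x_*\|_1=1$. Take $u=(1-\varepsilon)x_*+\varepsilon x^\circ$ and $\underline G=F_*$. Then

$$F(u)-F_*\le-\log(1-\varepsilon)\le2\varepsilon,\qquad D_h(u,x^\circ)\le d\ell.$$

Hence $G(u)-F_*\le3\varepsilon$. Since $x^\circ\ge x_*/d$, we also have $V(x^\circ)\le\log d+\varepsilon$.

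*Doubling.* By Jensen's inequality, doubling the coordinates in a set $J$ changes $G$ by at most

$$\sum_{j\in J}y_j\big(W-M_j(y)\log2\big)\le0.$$

Since $y_jM_j(y)\le2$, a doubled coordinate ends below $4/3$. The function $D_\varphi(u_j,t)$ decreases for $t\le u_j$ and is at most $\log(t/u_j)$ afterwards. Each coordinate therefore adds at most $\ell$ to $D_h(u,y)$, and the whole procedure adds at most $\varepsilon$ to $V$.

The vector $M$ decreases as $y$ increases, so a coordinate that stops doubling never resumes. By (6), every phase receives an input $y\ge\nu\mu/3$. The procedure thus takes $O(\ell)$ passes.

*Convergence.* By Theorem 4.3, each phase maps $\mathsf E[V]$ to at most $(\mathsf E[V]+\varepsilon)/4+3\varepsilon$. After $O(\ell)$ phases, $\mathsf E[V]\le5\varepsilon$. We may take $K=O(1+\ell\sqrt{d/(n\varepsilon)})$, and a phase evaluates $O(n\ell+nK)$ data rows.

*Arithmetic.* A snapshot and its tables cost $O(nd)$. Steps 2 and 3 cost $O(d+\log n)$.

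In step 1, we have $\mu/3\le y\le2$, $\|v_k\|_1\le3d$ and $\nabla G(w)\ge-3/\nu$. The function $t\mapsto\log\|z_k\|_1$ is therefore decreasing, $O(K)$-Lipschitz, and nonpositive at some $t=O(1+\ell/(K\mu))$. Bisection finds an admissible $t$ in $O(\ell)$ evaluations, each of cost $O(d)$. ∎

### A.5. Proof of Theorem 6.1

Set

$$I=\lfloor n/2\rfloor,\quad m=\big\lceil\max\{250T/I,\,2^q\}\big\rceil,\quad s=m^{1/q},\quad p=\frac{s^{1-q}}{128\,q\,2^q},\quad\eta=\frac1{32m^2}.$$

We construct $I$ independent pairs of components, each acting on its own block of $N$ coordinates. Put $\delta=N^{2/3}$ and $B=ps\eta N$. Below, "with high probability" means with probability tending to one as $N\to\infty$, uniformly over methods.

**Step 1: a scalar building block.** Fix a smooth, concave, nondecreasing function $\vartheta$ that equals $t$ on $[0,1]$ and is constant on $[2,\infty)$. Let $a(x)=s\vartheta(x/s)$. Then $a\le\min\{x,2s\}$ and $qpa^{q-1}\le1$. For $P\in[0,2]$, define

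$$J^\pm(P,x)=\pm pP(a(x)-1)+p^2P(2-P)a(x)^q+3p(x-a(x)).$$

For either sign,

$$J_{xx}=a''\big[\pm pP+qp^2P(2-P)a^{q-1}-3p\big]+q(q-1)p^2P(2-P)a^{q-2}(a')^2.$$

The bracket lies in $[-5p,0]$. Consequently

$$0\le J_{xx}\le5p|a''|+a^{-q},\qquad|J_{Px}|\le3p,\qquad J_{PP}=-2p^2a^q.$$

For $x\ge2s$, both $J_{xx}$ and $J_{Px}$ vanish. For $x\le2s$, we have $a\ge x/2$ and $p|a''|\le Cs^{-q}$. Hence

$$J_{xx}+J_{Px}^2/|J_{PP}|\le L_0x^{-q}$$

for some $L_0=L_0(q)$. Thus $J^\pm$ is convex in $x$, and $L_0\varphi(x)-J^\pm(P,x)$ is jointly convex.

**Step 2: a martingale.** Let $\tau$ take each value $1,\dots,m$ with probability $\eta$, and the value $\infty$ otherwise. Let $\chi$ be an independent fair sign.

Define a filtration with levels $0,\dots,2m$. Level $0$ is trivial. Level $2l-1$ additionally reveals whether $\tau=l$, and level $2l$ reveals $\chi$ on that event. Let $P_k$ be the conditional expectation at level $k$ of $2\cdot1_{\{\tau\le m,\ \chi=-1\}}$.

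Put $E=\{\tau\le m,\ \chi=1\}$. Let $\xi=s$ on $E$ and $\xi=1$ elsewhere. On $E\cap\{\tau=l\}$, the value $P_k$ is at most $\eta m$ before level $2l-1$, equals $1$ at that level, and vanishes afterwards. Therefore

$$\mathsf E[P_k1_E]\le\tfrac12(\eta m)^2\ \ (k\text{ even}),\qquad\mathsf E[P_k1_E]\ge\tfrac\eta2\ \ (k\text{ odd}).\tag{12}$$

Also $\mathsf E[P_k]=\eta m$ and $\mathsf E|P_1-P_0|\le2\eta$.

**Step 3: the instance.** Give every coordinate an independent copy of $(\tau,\chi)$. On a given block, define

$$f^\pm(x)=\max_\theta\Big\{\sum_{j=1}^NJ^\pm\Big(\sum_k\theta_kP_k(j),\,x_j\Big)-\delta\sum_kk\theta_k\Big\}.\tag{13}$$

Here $\theta$ is a probability vector on the even levels for $f^+$, and on the odd levels for $f^-$.

By Step 1, $f^\pm$ is a maximum of convex functions, and $L_0h-f^\pm$ is a partial minimum of a jointly convex function. Both are convex. Their sum is differentiable, so $f^\pm$ is differentiable on $\mathcal C$. It is also Lipschitz.

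We have $J^\pm(P,1)\le2p^2P$, $J^+(P,s)\le2psP$ and $J^-(P,s)\le-psP/4$. These bounds are linear in $P$. By (12) and the law of large numbers, with high probability,

$$(f^++f^-)(\xi)\le B\big(4pm/s+\eta m^2-\tfrac18+o(1)\big)\le-B/20.\tag{14}$$

Choosing single levels in (13) gives, for even $k$ and odd $k'$,

$$(f^++f^-)(x)\ge p\sum_j\big(P_k(j)-P_{k'}(j)\big)(a(x_j)-1)-4m\delta.\tag{15}$$

Taking $k=0$ and $k'=1$ shows that, with high probability,

$$f^++f^-\ge-5B\quad\text{everywhere}.\tag{16}$$

Use these $2I$ functions, together with a zero function if $n$ is odd, and call their average $F_0$. Add $\mu D_h(\cdot,\mathbf 1)$ to every component to obtain $F$, where

$$\mu=\frac{(q-1)p}{100nm},\qquad D_0=\frac{IN\eta ms}{q-1},\qquad\mu D_0=\frac{IB}{100n}.$$

Since $D_\varphi(s,1)\le s/(q-1)$, we have $D_h(\xi,\mathbf 1)\le D_0$ with high probability. By (14) and (16),

$$F(\xi)\le-4\mu D_0,\qquad F_0\ge-500\mu D_0.\tag{17}$$

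The regularizer is coercive, and its slope tends to $-\infty$ at the boundary. So $F$ has an interior minimizer, and (17) gives $D_h(x_*,\mathbf 1)\le D:=500D_0$.

**Step 4: a call reveals at most one level.** Fix the random seed of the method, and consider the following modified run. The $t$-th call to a given pair is answered after restricting (13) to levels at most $t$, with the regularizer retained. We show that the modified and true runs agree with high probability. Only $t\le2m$ needs attention.

Let $k\in\{t-1,t\}$ be the largest retained level of the called component. By induction, this call and its answer depend only on the other blocks and on the level-$k$ information of this block.

A proper closed strictly convex function has a minimizer exactly when it is coercive. The full and restricted components differ by a bounded function. The two oracles therefore agree on whether a minimizer exists.

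Suppose that the modified answer is $x$. Let $\theta$ be a maximizer of the restricted problem (13) at $x$, chosen by a fixed rule, and put

$$g_j=\partial_PJ^\pm\Big(\sum_l\theta_lP_l(j),\,x_j\Big).$$

This vector is determined by the same information, and $|g_j|\le6ps$ for every $x$. Given that information, for $l>k$ the variables $P_l(j)-P_k(j)$ are independent, centered and bounded by $2$. Chebyshev's inequality gives

$$\mathsf P\big(|\langle g,P_l-P_k\rangle|>\delta\big)\le(12ps)^2N^{-1/3}.\tag{18}$$

Outside these events, every omitted level satisfies

$$\langle g,P_l\rangle-l\delta\le\langle g,P_k\rangle-k\delta.$$

So $\theta$ satisfies the first-order optimality condition of the full concave problem (13).

The full component thus dominates the restricted one and equals it at $x$. Hence $x$ is also the unique true answer. The values agree, and so do the gradients if $x$ is interior. The number of events (18) does not depend on $N$, so a union bound proves that the runs agree with high probability.

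**Step 5: the error.** Consider a pair that receives fewer than $2m$ calls in the modified run. This event, and the output $\hat x$ on it, are determined by level $2m-1$ of that block and by the other blocks. Apply (15) with levels $2m$ and $2m-1$, and argue as in (18). With high probability, every such pair satisfies

$$(f^++f^-)(\hat x)\ge-(4m+1)\delta\ge-B/100.$$

At most $T/(2m)\le I/500$ pairs receive $2m$ calls or more. Using (16) for them gives

$$F(\hat x)\ge F_0(\hat x)\ge-\frac{IB}{50n}=-2\mu D_0.$$

By (17), $F(\hat x)-F_*\ge\mu D/250$ with high probability.

Now average over the seed. For $N$ large, some fixed instance has all the properties of Step 3 and incurs this error with probability at least $1/2$. Its expected error is at least $\mu D/500$.

Finally, $m\asymp T/n$ and $\mu\asymp m^{-(2-1/q)}/n$, and every component is $(L_0+1)$-smooth relative to $h$. Multiplying the instance by $L/(L_0+1)$ completes the proof. ∎
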